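\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Worst-Case Packet Dimension in Decentralized Linear-Quadratic Control with Risk Constraint and Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a partially observing local controller must tell a remote controller over an acknowledged packet-dropping link, when a finite-horizon linear-quadratic-Gaussian problem carries the risk constraint $\E U(S)\le\epsilon$. Here $S$ is the cumulative weighted squared state, and $U$ is convex and nondecreasing, with at most exponential growth. We assume nondegenerate noises, positive definite control weights, strict feasibility and an integrability margin, and we require all signals to depend continuously on the measurements. In the worst case over plants with $n$ states and over horizons, the least packet dimension that attains the optimum is exactly $n+(n+1)\nu$. The number $\nu$ is the least order of a homogeneous linear differential equation with constant coefficients satisfied by $U''$, and is infinite if there is none. The same formula gives the worst-case order of an optimal compensator when there is only one controller. Under a conditional value-at-risk constraint, there are two-state instances in which the first half of the measurement record cannot be compressed at all. In contrast, for detectable plants, Lipschitz $U$ and a fixed multiplier, a filter of dimension $O(n\log(N/\delta))$ attains the optimal Lagrangian value over horizon $N$ within a factor $1+\delta$. Finally, two examples illustrate the results.
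\end{abstract}

\section{Introduction}

A controller that sits next to a plant and reports to a remote one must summarize its measurements in packets of fixed size. Any packet may be the last to arrive before a long outage. For an expected quadratic cost, the Kalman estimate is the right summary \citep{Gupta07}. A designer who fears rare large excursions will add a risk constraint. It is then unclear whether the estimate, or any summary of fixed size, is still enough.

The answer is known for a few risk measures. For the exponential criterion of \citet{Jacobson73}, the output-feedback controller of \citet{Speyer74} used, in general, the whole smoothed state history. \citet{Whittle81} and \citet{Bensoussan85} later replaced this history by a modified filter of the order of the plant. The predictive variance of \citet{Tsiamis21} reduces to a quadratic function of the estimate. For the conditional value-at-risk (CVaR) of \citet{Rockafellar00}, applied to the accumulated cost, we know of no such reduction and of no proof that there is none.

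For a general utility of the accumulated cost, \citet{Bauerle17} use the joint conditional law of the state and that cost as an information state. \citet{Laschos19} make it finite-dimensional for finite state spaces and sums of exponentials. Exponential polynomials also appear as the statistics closed under the Bellman recursion in Markov decision processes \citep{Rowland19,Marthe23}. These results give no lower bound on the size of an optimal controller for a linear Gaussian plant. The history of the exponential criterion shows that this structure can hide a large reduction.

Control by local and remote controllers over an unreliable uplink was solved for the expected quadratic cost by \citet{Ouyang16}, \citet{Liang18} and \citet{Asghari19}. Our starting point is \citet{Jia23}, who add partial observation and a risk constraint. In order to guard against extreme events, they bound the cumulative weighted variance of the state, and their local controller transmits its Kalman estimate. Their constraint has the form $\E S\le\epsilon$, so it sees only the mean of the accumulated fluctuation $S$.

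This paper treats the constraints $\E U(S)\le\epsilon$ with $U$ convex and nondecreasing, and lets the packet be designed freely. The horizon is finite, the noises are Gaussian and nondegenerate, and Assumptions \ref{a1} and \ref{a2} below are in force. The contributions are as follows.

\begin{itemize}
\item[(1)] Among schemes with continuous signals, the least packet dimension that attains the optimum is, in the worst case over instances with $n$ states,
\[
n+(n+1)\nu ,
\]
where $\nu$ is the order of the minimal constant-coefficient differential equation of $U''$ (Theorem \ref{main}). This holds for every drop probability in $(0,1)$. The same number is the worst-case order of an optimal compensator for a single controller. Thus the Kalman estimate suffices for all plants only if $U$ is affine. A bounded dimension suffices only if $U$ is an exponential polynomial. The upper bound is attained by an explicit recursive filter.

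\item[(2)] For a CVaR constraint at any given level, there are two-state instances in which an optimal packet with continuous signals must have, at mid-horizon, the dimension of all the measurements taken so far (Theorem \ref{cvar}).

\item[(3)] For a detectable plant, one family of filters serves all Lipschitz $U$, and the loss decreases geometrically with the dimension (Theorem \ref{approx}). So the obstruction in (2) concerns exact optimality, and near-optimal packets can be short.
\end{itemize}

The lower bounds are the main part of the work. They concern the optimal control actions, which could carry much less information than the conditional law does. We show that the actions applied during an outage form a moment sequence of a tridiagonal matrix, from which every entry of the filter can be recovered. Measuring communication by the dimension of regular messages goes back at least to \citet{Abelson80}, and our use of the Borsuk--Ulam theorem follows \citet{DeVore89}.

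Section 2 formulates the problem and Section 3 removes the constraint. Section 4 constructs the optimal control and the filter. Section 5 proves the lower bounds, and Section 6 treats approximation. Section 7 gives examples and Section 8 concludes.

\textit{\textbf{Notations:}} A prime denotes the transpose of a matrix, without conjugation, or the derivative of a function. We write $\partial=d/ds$ and $y_{0:k}=(y_0,\dots,y_k)$. The norm $|\cdot|$ is Euclidean or Frobenius. The symbols $\mathsf E,\mathsf E_1,\mathsf E_2,\dots$ denote exponential variables of mean one, independent of everything else.

\section{Problem Formulation}

Consider the plant
\begin{equation}\label{plant}
x_{k+1}=Ax_k+B^Lu_k^L+B^Ru_k^R+w_k,\qquad y_k=Cx_k+v_k,\qquad k=0,\dots,N,
\end{equation}
with $x_k\in\R^n$. The vectors $x_0,w_k,v_k$ are independent centered Gaussians with positive definite covariances $\Sigma_{init},Q_w,Q_v$. At time $k$ the local controller sees $y_k$ and sends a packet $z_k\in\R^d$. The packet arrives if $\eta_k=1$ and is lost if $\eta_k=0$. The $\eta_k$ are independent of each other and of the noises, and $\mathbb P(\eta_k=0)=p\in(0,1)$. Both controllers learn $\eta_k$ before acting.

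\begin{definition}
A \emph{scheme of dimension $d$} consists of Borel maps giving $z_k$ from $(y_{0:k},\eta_{0:k-1})$, $u_k^L$ from $(y_{0:k},\eta_{0:k})$, and $u_k^R$ from $(\eta_j,\eta_jz_j)_{j\le k}$. When $B^R=0$, a \emph{compensator of order $d$} consists of Borel maps giving $z_k\in\R^d$ from $(z_{k-1},y_k)$ and $u_k^L$ from $z_k$, with $z_{-1}=0$ and $u^R_k=0$. Either is \emph{continuous} if, for each loss pattern, all $z_k$ and all controls are continuous functions of $y_{0:N}$.
\end{definition}

Some regularity is needed, since a Borel map can store any number of reals in one. No linearity, smoothness or Lipschitz bound is imposed.

The benchmark allows packets of any size. Let $x_k^0,y_k^0$ be the signals of \eqref{plant} under zero control, and put
\[
\mathcal F_k^L=\sigma(y^0_{0:k},\eta_{0:k}),\qquad \mathcal F_k^R=\sigma(\eta_j,\ \eta_jy^0_{0:j}:\ j\le k).
\]
Let $\mathcal U_{ad}$ be the set of square-integrable $u_k=(u_k^L,u_k^R)$, $0\le k\le N$, adapted to these two filtrations. By induction on $k$, the controls of every scheme are so adapted. Conversely, the local controller knows all past controls and can compute $y^0_{0:k}$, and sending this vector implements any $u\in\mathcal U_{ad}$.

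Let $B=[B^L\ B^R]$, $R=\operatorname{diag}(R^L,R^R)>0$, $G\ge0$, and $Q=H'H\neq0$ with $H$ of full row rank. Define
\[
J(u)=\E\Big\{\sum_{k=0}^N(x_k'Qx_k+u_k'Ru_k)+x_{N+1}'Gx_{N+1}\Big\},\qquad
S=\sum_{k=0}^{N+1}x_k'Qx_k,\qquad J_R(u)=\E U(S).
\]

\textbf{Problem (CLQ).} Minimize $J(u)$ over $u\in\mathcal U_{ad}$ subject to $J_R(u)\le\epsilon$.

\begin{assumption}\label{a1}
The function $U:[0,\infty)\to[0,\infty)$ is convex, nondecreasing and nonconstant, $U(0)=0$, and $U(s)=O(e^{\bar\theta s})$ for some $\bar\theta>0$.
\end{assumption}

\begin{assumption}\label{a2}
(a) Some $u\in\mathcal U_{ad}$ has $\E U(\kappa S)<\infty$ for some $\kappa>1$. (b) Some $u\in\mathcal U_{ad}$ has $J_R(u)<\epsilon$.
\end{assumption}

Part (a) is automatic when $U$ has polynomial growth.

\begin{remark}
Suppose that $\E x_0\ne0$ and that $S$ is formed from $x_k-\E x_k$. The problem then splits into a deterministic one for the means and Problem (CLQ) for the deviations. Indeed, the solution of (CLQ) is unique, hence odd in the measurements, hence centered. Thus $U(s)=s$ gives the finite-horizon constraint of \citet{Jia23}.
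\end{remark}

\begin{definition}
If $U$ is an exponential polynomial, that is, a finite linear combination of functions $s^je^{\theta s}$ with $\theta\in\mathbb C$, let $\chi$ be the monic polynomial of least degree with $\chi(\partial)U''=0$, and put $\nu=\deg\chi$. Otherwise put $\nu=\infty$.
\end{definition}

\begin{definition}
A scheme or compensator is \emph{lossless} if its control solves Problem (CLQ). Let $d_P(U,n,p)$ be the least $d\le\infty$ such that every instance with $n$ states satisfying Assumption \ref{a2} has a continuous lossless scheme of dimension $d$. Define $d_C(U,n)$ in the same way for compensators and instances with $B^R=0$. An instance specifies the matrices, the horizon and $\epsilon$.
\end{definition}

\section{Lagrangian Duality}

For $\mu\ge0$ let $\mathcal L_\mu=J+\mu J_R$, with $\mathcal L_0=J$. Let $\|u-\tilde u\|_J^2$ be the expression defining $J$, evaluated at the differences of the states and of the controls. We shall use the following consequence of monotonicity:
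\begin{equation}\label{slack}
U(\kappa's+b)\le U(\kappa s)+\text{const}\qquad(s\ge0),\quad\text{for fixed }1\le\kappa'<\kappa,\ b\ge0 .
\end{equation}
It shows that a bounded change of the trajectory in Assumption \ref{a2}(a) leaves $\E U(S)$ finite.

\begin{theorem}\label{dual}
Let Assumptions \ref{a1} and \ref{a2}(a) hold.

1) Each $\mathcal L_\mu$ has a unique minimizer $u^\mu$, and $\mathcal L_\mu(u)-\mathcal L_\mu(u^\mu)\ge\|u-u^\mu\|_J^2$.

2) Under Assumption \ref{a2}(b), Problem (CLQ) has a unique solution, and it equals $u^\mu$ for some $\mu\ge0$.

3) If $\mu>0$ and $u^\mu\ne u^{2\mu}$, then $J_R(u^{2\mu})<J_R(u^\mu)$. Hence $\epsilon=J_R(u^\mu)$ satisfies Assumption \ref{a2}(b), and $u^\mu$ solves Problem (CLQ) at this level.
\end{theorem}

\begin{proof}
The set $\mathcal U_{ad}$ is a closed subspace of $L^2$, on which $J$ is a continuous and strongly convex quadratic. The functional $J_R$ is convex, and lower semicontinuous by Fatou's lemma. This gives 1), and existence and uniqueness in 2). By the multiplier theorem for strictly feasible convex programs \citep[Section 8.3]{Luenberger69}, the solution minimizes some $\mathcal L_\mu$ over $\{J_R<\infty\}$. This set is dense by \eqref{slack}, so the solution is $u^\mu$ even if $\mu=0$. Finally, $J_R(u^{2\mu})\ge J_R(u^\mu)$ would give $\mathcal L_{2\mu}(u^\mu)\le\mathcal L_{2\mu}(u^{2\mu})$ and so $u^\mu=u^{2\mu}$.
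\end{proof}

\section{Optimal Risk-Constrained Control}

In this section $\mu\ge0$ is fixed, and Assumptions \ref{a1} and \ref{a2}(a) hold.

\subsection{Unrestricted packets}

Write the trajectory as $X=(x_0,\dots,x_{N+1})=X^0+\sum_jT_ju_j$, with deterministic matrices $T_j$. Then $\mathcal L_\mu(u)=\E[\sum_ju_j'Ru_j+\varphi(X)]$ for a nonnegative, even, convex function $\varphi$. Let $\iota_k$ be the innovations of $y^0$, and put $K_k=\Cov(X^0,\iota_k)\Cov(\iota_k)^{-1}$. Define
\begin{equation}\label{mk}
m_0=K_0\iota_0,\qquad m_{k+1}=m_k+T_ku_k+K_{k+1}\iota_{k+1},\qquad \xi_k=X^0-\sum_{j\le k}K_j\iota_j .
\end{equation}
Then $X=m_k+\xi_k+\sum_{j\ge k}T_ju_j$, and $\xi_k$ is independent of $\mathcal F^L_k$. Block $k$ of $m_k$ is the Kalman estimate $\hat x_k$, and $\iota_{k+1}=y_{k+1}-C(A\hat x_k+Bu_k)$. The vector $m_k$ lies in the subspace
\[
\mathcal A_k=\{a=(a_0,\dots,a_{N+1}):a_i=A^{i-k}a_k\text{ for }i\ge k\}.
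\]

A \emph{continuation} from time $k$ is a sequence $u_{k:N}$ depending only on the later innovations and channel states, under the same information constraints as before. Its cost from $a\in\mathcal A_k$ is
\[
\mathcal C_k(a,u)=\E\Big[\sum_{j\ge k}u_j'Ru_j+\varphi\Big(a+\xi_k+\sum_{j\ge k}T_ju_j\Big)\Big].
\]
Its \emph{plan} $\rho=(\rho_k,\dots,\rho_N)$ is the deterministic sequence of remote controls applied if all later packets are lost. Let $W_k(a,\rho,\ell)$ be the infimum of the cost over continuations with plan $\rho$ and $u_k^L=\ell$. Put $V_k(a,\rho)=\inf_\ell W_k(a,\rho,\ell)$ and $V_k^*(a)=\inf_\rho V_k(a,\rho)$.

\begin{lemma}\label{dp}
The functions $W_k$ are finite and convex. The minimizers $\ell_k(a,\rho)$ of $W_k$ and $\rho_k^*(a)$ of $V_k$ are unique and continuous. The control $u^\mu$ is obtained as follows. The remote controller starts with the zero plan, replaces it by $\rho^*_k(m_k)$ whenever $\eta_k=1$, and otherwise keeps following it. The local controller applies $\ell_k(m_k,\rho)$, where $\rho$ is the current plan.
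\end{lemma}

\begin{proof}
Take the control of Assumption \ref{a2}(a). Freeze $(\iota_{0:k},\eta_{0:k})$ at a value for which the conditional expectations of $U(\kappa S)$ and of the quadratic cost are finite. This gives a continuation. Changing its $a$, $\rho$ and $\ell$ changes $X$ and the controls by bounded amounts, so $W_k$ is finite everywhere by \eqref{slack}.

Put $u=(\ell,\rho_k)$ and $a^+=a+T_ku+K_{k+1}\iota_{k+1}$. Then $W_N=u'Ru+\E\varphi(a+T_Nu+\xi_N)$, and for $k<N$ we claim
\begin{equation}\label{bellman}
W_k(a,\rho,\ell)=u'Ru+\E\big[pV_{k+1}(a^+,\rho_{k+1:N})+(1-p)V^*_{k+1}(a^+)\big].
\end{equation}
Argue backwards in $k$. Conditioning on $(\iota_{k+1},\eta_{k+1})$ gives ``$\ge$'', and the continuous minimizers at later times give a continuation attaining equality. By \eqref{bellman},
\[
W_k-\ell'R^L\ell-\sum_{j\ge k}p^{j-k}\rho_j'R^R\rho_j
\]
is convex. Finite convex functions are continuous, so this strong convexity makes the minimizers unique and continuous.

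The same conditioning at time $0$ leaves only the initial plan, which must minimize $\E V_0(m_0,\rho)$. This function of $\rho$ is convex and even, so $\rho=0$ is optimal.
\end{proof}

\subsection{Finite-dimensional packets}

Fix $k$ and split $S=S^-+S^+$, with $S^-=\sum_{i<k}|Hx_i|^2$. Let $\tilde x_k$ be block $k$ of $\xi_k$. By Gaussian regression,
\[
(H\xi_{k,i})_{i<k}=\Gamma_k\tilde x_k+\omega,\qquad\omega\sim\mathcal N(0,\Delta_k),
\]
with deterministic $\Gamma_k,\Delta_k$ and with $\omega$ independent of $\tilde x_k$. Starting from $a\in\mathcal A_k$, we have $x_k=a_k+\tilde x_k$ and
\begin{equation}\label{past}
S^-=|b+\Gamma_kx_k+\omega|^2,\qquad b=(Ha_i)_{i<k}-\Gamma_ka_k .
\end{equation}
For a given continuation, the controls and the states $x_{k:N+1}$ are functions of $a_k$, $\tilde x_k$, and later noises and channel states. They are therefore independent of $\omega$, and depend on $a$ only through $a_k$. Define
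\[
\Xi_k(\theta)=\Gamma_k'(I-2\theta\Delta_k)^{-1}\Gamma_k,\quad
\beta_k(\theta)=\Gamma_k'(I-2\theta\Delta_k)^{-1}b,\quad
\gamma_k(\theta)=b'(I-2\theta\Delta_k)^{-1}b .
\]
When $2\operatorname{Re}\theta\,\Delta_k<I$, the Gaussian integral gives
\begin{equation}\label{mgf}
\E[e^{\theta S^-}\mid x_k=x]=\det(I-2\theta\Delta_k)^{-1/2}\exp\big\{\theta\big(x'\Xi_kx+2\beta_k'x+\gamma_k\big)\big\}.
\end{equation}

These quantities obey a recursion of the risk-sensitive type \citep{Whittle81}. Its value at $\theta=0$ is a filter for a quadratic sum, as in \citet{Elliott99}. Let $\Sigma_{k|k}$ be the Kalman error covariance, and put
\[
F_k=\Sigma_{k|k}A'(A\Sigma_{k|k}A'+Q_w)^{-1},\quad\Omega_k=\Sigma_{k|k}-F_kA\Sigma_{k|k},\quad f_k=\hat x_k-F_k(A\hat x_k+Bu_k).
\]

\begin{lemma}\label{filter}
Suppose that $2\operatorname{Re}\theta\,\Delta_k<I$ for all $k\le N$. Put $M_k=Q+\Xi_k$ and $Y_k=(I-2\theta M_k\Omega_k)^{-1}$. Along $a=m_k$, starting from $\Xi_0=0$, $\beta_0=0$, $\gamma_0=0$,
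\begin{equation}\label{rec}
\begin{aligned}
\Xi_{k+1}&=F_k'Y_kM_kF_k,\qquad\beta_{k+1}=F_k'Y_k(M_kf_k+\beta_k),\\
\gamma_{k+1}&=\gamma_k+f_k'Y_kM_kf_k+2f_k'Y_k\beta_k+2\theta\beta_k'\Omega_kY_k\beta_k .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Given $\mathcal F^L_{k+1}$ and $x_{k+1}$, the state $x_k$ has law $\mathcal N(m,\Omega_k)$ with $m=f_k+F_kx_{k+1}$. Given also $x_k$, the earlier states have the law described by \eqref{past}. For small real $\theta$, completing the square shows that the mean of $\exp\{\theta(x_k'M_kx_k+2\beta_k'x_k)\}$ under $\mathcal N(m,\Omega_k)$ is
\[
(\det Y_k)^{1/2}\exp\big\{\theta\big(m'Y_kM_km+2m'Y_k\beta_k+2\theta\beta_k'\Omega_kY_k\beta_k\big)\big\}.
\]
Comparison with \eqref{mgf} gives \eqref{rec} and $\det(I-2\theta\Delta_{k+1})=\det(I-2\theta\Delta_k)\det(I-2\theta M_k\Omega_k)$. These are identities between rational functions of $\theta$. The last one shows that $Y_k$ exists for the stated $\theta$.
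\end{proof}

For a real polynomial $\chi$, define the \emph{$\chi$-packet} of $a$. It consists of $a_k$ and, at each root of $\chi$ of multiplicity $j$, the first $j$ Taylor coefficients of $(\beta_k,\gamma_k)$. Conjugate roots give conjugate values, so it has $n+(n+1)\deg\chi$ real entries. The Kalman filter, together with \eqref{rec} and its derivatives in $\theta$, computes the $\chi$-packet of $m_{k+1}$ from that of $m_k$, from $u_k$ and from $y_{k+1}$.

\begin{theorem}\label{upper}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\nu<\infty$. Then there is a continuous lossless scheme that sends the $\chi$-packet of $m_k$, of dimension $n+(n+1)\nu$. If $B^R=0$, this packet is the state of a continuous lossless compensator.
\end{theorem}

\begin{proof}
Take $\mu$ from Theorem \ref{dual}, and let $\mathcal E=\ker\partial\chi(\partial)$. The translates of $U''$ span $\ker\chi(\partial)$, so $\mathcal E$ is spanned by $1$ and the translates of $U'$. Since $0\le U'(s+t)\le U(s+t+1)$, inequality \eqref{slack} shows that each $f\in\mathcal E$ satisfies $|f(s)|\le\text{const}\cdot(1+U(\kappa s))$. Let $\theta$ be a root of $\chi$. By Assumption \ref{a2}(a) and \eqref{past}, $\E\exp(\operatorname{Re}\theta\,|\bar b+\omega|^2)<\infty$ for some vector $\bar b$. This forces $2\operatorname{Re}\theta\,\Delta_k<I$, so the packet is well defined.

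Let $a,\tilde a\in\mathcal A_k$ have the same packet. Differentiating \eqref{mgf} in $\theta$ shows that $\E[f(S^-)\mid x_k=x]$ is the same for $a$ and $\tilde a$, for all $x$ and all $f\in\mathcal E$. At $\theta=0$ the space $\mathcal E$ requires one more derivative than the packet contains, and the factor $\theta$ in the exponent supplies it. Now write
\[
U(S)=U(S^-)+\big[U(S^-+S^+)-U(S^-)\big].
\]
For fixed $S^+$, the bracket is an element of $\mathcal E$ evaluated at $S^-$. Fix a continuation and integrate over $\omega$ first. The bracket then has the same expectation for $a$ and $\tilde a$. So do the control costs and the costs of $x_{k:N+1}$. The remaining term $\E[S^-+\mu U(S^-)]$ is finite and does not depend on the continuation.

Thus $W_k(a,\cdot,\cdot)-W_k(\tilde a,\cdot,\cdot)$ is constant, and $\rho_k^*$ and $\ell_k$ depend on $a$ only through its packet. This dependence is Borel, because a continuous map on a Euclidean space has a Borel right inverse on its range. All signals are continuous in $y_{0:N}$ by Lemma \ref{dp} and \eqref{mk}. If $B^R=0$, the plan is zero, so $u_k$ is a function of the packet, and the recursion closes.
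\end{proof}

\section{Minimal Packet Dimension}

\subsection{A limiting problem}

We use the test plants
\begin{equation}\label{test}
A=A_0I,\quad C=Q=G=I,\quad\Sigma_{init}=Q_w=\sigma^2I,\quad Q_v=\zeta I,\quad R^L=R^R=c\sigma^{-2}I,
\end{equation}
with $0<A_0\le1/2$, $c>0$ and $\sigma^2<1/(16\bar\theta)$. For schemes we take $(B^L,B^R)=(0,I)$, and for compensators $(I,0)$. The control that does not enter the plant is zero at the optimum and will be ignored.

Regard a trajectory as an $(N+2)\times n$ matrix $a$. The columns of $X^0$ are independent with law $\mathcal N(0,\Lambda^{-1})$, where
\[
\tr a'\Lambda a=\sigma^{-2}\Big(|a_0|^2+\sum_{i=0}^N|a_{i+1}-A_0a_i|^2\Big).
\]
The matrix $\Lambda$ is tridiagonal with nonzero off-diagonal entries. Its $N+2$ eigenvalues $\lambda_i$ are therefore distinct, and they are at least $1/(4\sigma^2)>4\bar\theta$. So the zero control satisfies Assumption \ref{a2}(a) with $\kappa=2$. Let $e_0,\dots,e_{N+1}$ be the unit vectors. Tridiagonality gives two facts, which we use repeatedly.
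\begin{itemize}
\item[(T1)] As $P$ ranges over polynomials of degree at most $j\le N+1$, $P(\Lambda)e_0$ ranges over the vectors supported on the first $j+1$ rows, and $P(\Lambda)e_{N+1}$ over those supported on the last $j+1$ rows.
\item[(T2)] If $f(\Lambda)e_0=0$ or $f(\Lambda)e_{N+1}=0$, then $f$ vanishes at every $\lambda_i$.
\end{itemize}

Fix $k$. Call rows $0,\dots,k$ the \emph{past} and the other rows the \emph{future}, and write $a=(a_-,a_+)$. Let $\mu>0$ and
\[
\Phi(s)=s+\mu U(s),\qquad S_a=|a+X^0|^2,\qquad\Psi(a)=\E\Phi(S_a).
\]
The function $\Psi$ is smooth and convex. Given $a_-$, let $a_+$ minimize $c\tr a'\Lambda a+\Psi(a)$, and define
\[
\Pi_k(a_-)=(a_{j+1}-A_0a_j)_{j=k}^N .
\]
This is the optimal plan when measurements are worthless. It is smooth by the implicit function theorem, and $\Pi_k(0)=0$.

\begin{lemma}\label{limit}
As $\zeta\to\infty$, the optimal continuation from $a\in\mathcal A_k$ converges in mean square to the deterministic sequence $\Pi_k(a_-)$, locally uniformly in $a$. The same holds if $U(s)=(s-t_\zeta)_+$ with $t_\zeta\to t$, where $\Pi_k$ is defined with $(s-t)_+$.
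\end{lemma}

\begin{proof}
Put $\rho=\Pi_k(a_-)$, $T\rho=\sum_{j\ge k}T_j\rho_j$, $a^*=a+T\rho$ and $\bar c=c/\sigma^2$. Let $\Psi_\zeta(a)=\E\Phi(|a+\xi_N|^2)$. Each $\Cov(\xi_j)$ tends to $\Cov(X^0)$ from below. By dominated convergence, $\Psi_\zeta\to\Psi$ and $\nabla\Psi_\zeta\to\nabla\Psi$ locally uniformly, and the continuation $\rho$ costs $\bar c|\rho|^2+\Psi(a^*)+o(1)$. The optimal continuation $u$ costs
\[
\E\Big[\bar c|u|^2+\Psi_\zeta\Big(a+Tu+\sum_{j>k}K_j\iota_j\Big)\Big]\ge\bar c|\rho|^2+\Psi_\zeta(a^*)+\big\langle2\bar c\rho+T'\nabla\Psi_\zeta(a^*),\E u-\rho\big\rangle+\bar c\,\E|u-\rho|^2,
\]
by convexity. Since $2\bar c\rho+T'\nabla\Psi(a^*)=0$, it follows that $\E|u-\rho|^2\to0$.
\end{proof}

We next compute $\nabla\Psi$. If $Z\sim\mathcal N(m,\tau)$ is scalar, then $Z^2/\tau$ is chi-square with $1+2\mathsf N$ degrees of freedom, where $\mathsf N$ is Poisson with mean $m^2/(2\tau)$. Differentiating the Poisson weights and integrating by parts gives
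\begin{equation}\label{poisson}
\frac{d\,\E f(Z^2)}{d(m^2)}=\frac{\E[f(Z^2+2\tau\mathsf E)-f(Z^2)]}{2\tau}=\E f'(Z^2+2\tau\mathsf E),
\end{equation}
for locally Lipschitz $f$ with $f'(s)=O(e^{\theta s})$ and $2\theta\tau<1$. Apply this in an eigenbasis of $\Lambda$. The gradient of $c\tr a'\Lambda a+\Psi(a)$ is then $2g_a(\Lambda)\Lambda a$, where
\begin{equation}\label{g}
g_a(\lambda)=c+\int_0^\infty e^{-\lambda\tau}\,\E\Phi'(S_a+2\tau)\,d\tau .
\end{equation}
The optimal trajectories therefore form the manifold $\mathcal M$ below, which is a graph over $a_-$. Its tangent space at $0$ is $\mathcal T$:
\[
\mathcal M=\{a:(g_a(\Lambda)\Lambda a)_+=0\},\qquad\mathcal T=\{a:(g_0(\Lambda)\Lambda a)_+=0\}.
\]
For $i>k$, row $i$ of $\Lambda a$ is $\sigma^{-2}(\rho_{i-1}-A_0\rho_i)$, where $\rho=\Pi_k(a_-)$ and $\rho_{N+1}=0$. So $(\Lambda a)_+$ is an invertible linear function of the plan.

\subsection{Finite-order case}

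Let $\nu<\infty$. The function $\chi(\partial)\Phi'=\chi(0)+\mu\chi(\partial)U'$ is a constant. It is nonzero for all $\mu>0$ with at most one exception. This is clear if $\chi(0)\ne0$, and if $\chi(0)=0$ it follows from the minimality of $\chi$. For such $\mu$, the minimal polynomial of $\Phi'$ is $s\chi(s)$, so $\Phi'$ is a cyclic vector for $\partial$ on $\mathcal E=\ker\partial\chi(\partial)$.

\begin{lemma}\label{finite}
Let $\chi(\partial)\Phi'\ne0$, $k=3\nu+1$ and $N=5\nu+2$. For all $A_0$ and $c$, the derivative of $\Pi_k$ has rank at least $n+(n+1)\nu$ at points arbitrarily close to $0$.
\end{lemma}

\begin{proof}
\textbf{Step 1. The function $g_a$ encodes $\nu$ quadratic forms.}
Put $D_1(\lambda)=\chi(\lambda/2)$ and $D(\lambda)=\lambda D_1(\lambda)$. The roots of $\chi$ have real part at most $\bar\theta$, so $D(\Lambda)$ is invertible. Define the operator $(\mathsf M_af)(s)=\E f(S_a+s)$ on $\mathcal E$. Let $t_i$ be the squared norm of the component of $a$ along the $i$th eigenvector of $\Lambda$. The formula for $\E e^{\theta S_a}$, with $\partial$ in place of $\theta$, gives
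\[
\mathsf M_a=\mathsf M_0\exp\Big\{\sum_it_i\lambda_i(\lambda_i-2\partial)^{-1}\partial\Big\},\qquad\mathsf M_0=\prod_i(1-2\partial/\lambda_i)^{-n/2}.
\]
These operators are invertible and commute with $\partial$, so $\mathsf M_a\Phi'$ is cyclic. By \eqref{g}, $g_a=Z_a/D$, where $Z_a$ is a polynomial of degree $\nu+1$, coprime to $D$, whose leading coefficient does not depend on $a$.

The polynomial $Z_a$ determines $\mathsf M_a\Phi'$, and hence $\mathsf M_a$ by cyclicity, through affine maps. For $a$ near $0$, take the logarithm of $\mathsf M_0^{-1}\mathsf M_a$ and apply it to $\Phi'$. The result is $\sum_it_i\lambda_i(\lambda_i-2\partial)^{-1}\Phi''$. Now $\Phi''$ is cyclic on the $\nu$-dimensional space $\ker\chi(\partial)$. Hence every function $P(\lambda)/D_1(\lambda)$ with $\deg P<\nu$ is obtained by applying a linear functional to $(\lambda-2\partial)^{-1}\Phi''$. It follows that, near $a=0$, the quadratic forms
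\[
q_P(a)=\tr a'\Lambda P(\Lambda)D_1(\Lambda)^{-1}a,\qquad\deg P<\nu,
\]
are smooth functions of $Z_a$. Let $q(a)\in\R^\nu$ list them for $P=1,\lambda,\dots,\lambda^{\nu-1}$.

\textbf{Step 2. The plan determines $Z_a$.}
Put $h_j(a)=e_{N+1}'\Lambda^{j}(\Lambda a)$, a row vector of length $n$. For $j\le N-k=2\nu+1$, (T1) shows that $h_j$ is a linear function of $(\Lambda a)_+$, and so of the plan. Let $a\in\mathcal M$ and $0\le i\le\nu$. The row $e_{N+1}'\Lambda^iD(\Lambda)$ is supported on the future, so it annihilates $g_a(\Lambda)\Lambda a$. Writing $Z_a=\sum_lZ_{a,l}\lambda^l$, we get
\[
\sum_{l=0}^{\nu+1}Z_{a,l}\,h_{i+l}(a)=0,\qquad i=0,\dots,\nu .
\]
Let $\mathsf H(a)$ be the Hankel matrix formed by the first components of $h_{i+l}(a)$, $0\le i,l\le\nu$. Where $\mathsf H(a)$ is invertible, these equations express $Z_a$ as a smooth function of the plan. Put $h=(h_0,\dots,h_\nu)$. Near every such point of $\mathcal M$ close to $0$, the vector
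\[
(h,q)\in\R^{n(\nu+1)+\nu}
\]
is thus a smooth function of the plan. It remains to find such points at which $(h,q)$, restricted to $\mathcal M$, has a surjective derivative.

\textbf{Step 3. The map $h$ is onto on $\mathcal T$.}
The columns can be treated separately. Suppose that $\deg P\le\nu$ and that $e_{N+1}'P(\Lambda)\Lambda a=0$ on $\mathcal T$. On $\mathcal T$, the matrix $g_0(\Lambda)\Lambda a$ is an arbitrary matrix supported on the past, and $g_0(\Lambda)\ge cI$. So $(P/g_0)(\Lambda)e_{N+1}$ is supported on the future. By (T1) it equals $\tilde P(\Lambda)e_{N+1}$ with $\deg\tilde P\le2\nu+1$. By (T2), the polynomial $PD-\tilde PZ_0$ has $N+2$ roots. Its degree is at most $3\nu+2$, so it is zero. Then $Z_0$ divides $P$, and $P=0$.

In particular, some $a\in\mathcal T$ has $(0,\dots,0,1)$ as the first components of $h_0,\dots,h_\nu$. At this point $\mathsf H(a)$ is antitriangular and invertible.

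\textbf{Step 4. The map $q$ supplies $\nu$ further directions.}
For $\deg P_1\le2\nu$, let $a$ have first column $(D_1P_1)(\Lambda)e_0$ and all other columns zero. The polynomials $DP_1$ and $Z_0P_1$ have degree at most $k$. So both $\Lambda a$ and $g_0(\Lambda)\Lambda a$ are supported on the past, and $a\in\mathcal T\cap\ker h$. On these matrices,
\[
q_P(a)=e_0'(P_1^2PD)(\Lambda)e_0 .
\]
At $P_1=1$, the derivative of $q_P$ in the direction $PD$ is $2|(PD)(\Lambda)e_0|^2$, which is positive unless $P=0$. Hence the derivative of $q$ at this point maps $\mathcal T\cap\ker h$ onto $\R^\nu$. With Step 3, the derivative of $(h,q)$ on $\mathcal T$ is onto there.

Surjectivity of this derivative and invertibility of $\mathsf H$ each hold outside the zero set of a nonzero polynomial on $\mathcal T$. So both hold at some $\bar a\in\mathcal T$. Parametrize $\mathcal M$ by $a(a_-)$. As $\varepsilon\to0$, the maps $a_-\mapsto a(\varepsilon a_-)/\varepsilon$ converge locally in $C^1$ to the parametrization of $\mathcal T$. The maps $h$, $\mathsf H$ and $q$ are homogeneous, so both properties hold at $a(\varepsilon\bar a_-)$ for all small $\varepsilon>0$.
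\end{proof}

\subsection{Infinite-order case}

Here it is enough to work at the origin. Suppose that $D\Pi_k(0)$ is not injective. Then some nonzero $a\in\mathcal T$ has $(\Lambda a)_+=0$, so $\Lambda a$ and $g_0(\Lambda)\Lambda a$ are both supported on the past. By (T1) and (T2), there are real polynomials $P\ne0$ and $\tilde P$ of degree at most $k$ such that
\begin{equation}\label{interp}
(g_0(\lambda_i)-c)P(\lambda_i)=\tilde P(\lambda_i)\qquad\text{at all }N+2\text{ eigenvalues.}
\end{equation}
This condition does not involve $c$.

\begin{lemma}\label{infinite}
Let $\nu=\infty$ and $\mu>0$. For every $k$ there are $N$ and $A_0$ such that $D\Pi_k(0)$ is injective for all $c>0$.
\end{lemma}

\begin{proof}
Suppose that \eqref{interp} can be solved for all $A_0$ and all even $N>k$. Fix $N$, normalize $(P,\tilde P)$, and let $A_0\to0$ along a subsequence on which this pair converges. All the $\lambda_i$ tend to $\sigma^{-2}$, and $g_0$ converges locally uniformly on $\operatorname{Re}\lambda>2\bar\theta$. By Hurwitz's theorem, the limit of $(g_0-c)P-\tilde P$ vanishes to order at least $N+2$ at $\sigma^{-2}$. The limit of $P$ is nonzero, since otherwise that of $\tilde P$ would be zero too.

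Put $\lambda=(1-z)/\sigma^2$, $M=n(N+2)/2$ and $\psi_l=\E\Phi'(2\sigma^2(\mathsf E_1+\dots+\mathsf E_l))$. In the limit, $S_0$ has the law of $2\sigma^2(\mathsf E_1+\dots+\mathsf E_M)$. Expanding $e^{-\lambda\tau}$ in \eqref{g} gives
\[
g_0-c=\sigma^2\sum_{l\ge0}\psi_{M+1+l}\,z^l .
\]
Let $P_0,\dots,P_k$ be the coefficients of $P$ in the variable $z$. The coefficients of $z^{k+1},\dots,z^{N+1}$ in $(g_0-c)P$ vanish. So the nontrivial recurrence $\sum_iP_i\psi_{l-i}=0$ holds whenever $l-k$ and $l$ lie in the window $I_N=[M+2,M+N+2]$.

The recurrence may depend on $N$, but the windows overlap. Fix an even $N_0>3k+n$, take its recurrence, and let $\delta_l=\sum_iP_i\psi_{l-i}$. We claim that $\delta$ vanishes on $[\min I_{N_0}+k,\ \max I_N-k]$ for all even $N\ge N_0$. This is true for $N_0$; assume it for $N$. Shifts commute, so $\delta$ satisfies the recurrence of $I_{N+2}$ at the indices $\min I_{N+2}+2k\le l\le\max I_{N+2}$. Since $\min I_{N+2}=\min I_N+n$, this range starts no later than $\max I_N-k$. Solve that recurrence for its highest-index term with a nonzero coefficient. It propagates the zeros of $\delta$ up to $\max I_{N+2}-k$, which proves the claim.

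Thus $\psi$ eventually satisfies a single recurrence, and
\[
\sigma^2\sum_{l\ge0}\psi_{l+1}z^l=\int_0^\infty e^{-\lambda\tau}\Phi'(2\tau)\,d\tau
\]
is rational. By uniqueness of the Laplace transform, $\Phi'$ agrees almost everywhere with an exponential polynomial. Then $U$ is one too, which contradicts $\nu=\infty$.
\end{proof}

For the shortfall function, the horizon can be made explicit. We use the classical fact that a nonzero real combination of $j$ distinct real exponentials has at most $j-1$ real zeros, counted with multiplicity \citep[Part V]{Polya76}.

\begin{lemma}\label{shortfall}
Let $n=2$, $U(s)=(s-t)_+$ with $t>0$, and $N=2k+1$. Then $D\Pi_k(0)$ is injective for all $A_0$, $c$ and $\mu>0$.
\end{lemma}

\begin{proof}
Here $S_0$ has the law of $\sum_i2\mathsf E_i/\lambda_i$. Its density is $f(s)=\sum_ic_ie^{-\lambda_is/2}$, with all $c_i\ne0$, and $f$ vanishes to order $N+1$ at $s=0$. By \eqref{g},
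\[
\lambda(g_0(\lambda)-c)=1+\mu\,\mathbb P(S_0>t)+\mu\int_0^te^{-\lambda(t-s)/2}f(s)\,ds .
\]
Suppose that \eqref{interp} holds, and put $f_P=P(-2\partial)f$. Integrate by parts; the boundary terms at $0$ vanish. We find that $\lambda[(g_0-c)P-\tilde P]$ equals $\mu\int_0^te^{-\lambda(t-s)/2}f_P(s)\,ds$ plus a polynomial of degree at most $k+1$. This entire function has $N+2$ distinct real zeros. By Rolle's theorem, applied $k+2$ times,
\begin{equation}\label{laplace}
\int_0^te^{-\lambda(t-s)/2}(t-s)^{k+2}f_P(s)\,ds=0
\end{equation}
for $N-k=k+1$ distinct real values of $\lambda$.

The function $f_P=\sum_ic_iP(\lambda_i)e^{-\lambda_is/2}$ is nonzero, so it has at most $N+1$ real zeros. At least $N+1-k$ of them are at $0$. Hence it changes sign at $j\le k$ points of $(0,t)$. Choose a nonzero combination of $j+1$ of the exponentials in \eqref{laplace} that vanishes at these points. These are its only zeros and they are simple. Its product with $f_P$ therefore has constant sign on $(0,t)$, which contradicts \eqref{laplace}.
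\end{proof}

\subsection{The dimension formula}

We can now prove the main result.

\begin{theorem}\label{main}
Under Assumption \ref{a1}, for every $n\ge1$ and every $p\in(0,1)$,
\[
d_P(U,n,p)=d_C(U,n)=n+(n+1)\nu .
\]
If $\nu<\infty$, the value is attained by a time-invariant plant \eqref{test} with horizon $N=5\nu+2$.
\end{theorem}

\begin{proof}
Theorem \ref{upper} gives the upper bounds. For the lower bounds, take $\mu,k,N,A_0$ from Lemma \ref{finite} or Lemma \ref{infinite}. Then $\Pi_k$ has rank at least $d_0$ at points arbitrarily close to $0$. Here $d_0=n+(n+1)\nu$ if $\nu<\infty$, and $d_0=n(k+1)$ with $k\ge1$ arbitrary if $\nu=\infty$. We show that dimension $d_0$ is needed when $\zeta$ is large.

\textbf{Step 1. A family of measurement records.}
We construct records depending linearly on $\bar y\in\R^{(k+1)\times n}$, with two properties.
\begin{itemize}
\item[(i)] For any scheme or compensator, the effective controls at times $k,\dots,N$ depend on $\bar y$ only through $z_k$.
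\item[(ii)] Under $u^\mu$, these controls converge to $\Pi_k(\Theta(\bar y))$ locally uniformly as $\zeta\to\infty$. Here $\Theta$ is a diffeomorphism near $0$ with $\Theta(0)=0$.
\end{itemize}

For schemes, take the loss pattern in which only packet $k$ arrives. It has positive probability, and (i) is clear. By Lemma \ref{dp}, $u^\mu$ is zero before time $k$. So $(m_k)_-$ is an invertible linear function of $y_{0:k}$, and we choose $y_{0:k}$ so that $(m_k)_-=\bar y$. Later measurements play no role. A continuation follows its plan with probability at least $p^{N-k}$. Hence Lemma \ref{limit} gives $\rho_k^*\to\Pi_k$, which is (ii) with $\Theta$ the identity.

For compensators, take $y_j=\zeta\bar y_j$ for $j\le k$ and $y_j=0$ for $j>k$. Again (i) is clear. We have $\zeta K_j\to\Cov(X^0,x_j^0)$. By Lemma \ref{limit} and induction on $j$, recursion \eqref{mk} converges locally uniformly to
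\[
m_j=m_{j-1}+T_{j-1}u_{j-1}+\Lambda^{-1}e_j\bar y_j,\qquad u_j=\text{the first entry of }\Pi_j((m_j)_{0:j}),
\]
where $m_{-1}=0$, $u_{-1}=0$, $\bar y_j$ is a row, and $\bar y_j=0$ for $j>k$. By the principle of optimality, $u_{k:N}=\Pi_k(\Theta(\bar y))$ with $\Theta(\bar y)=(m_k)_-$. The equation defining $\mathcal T$ shows that $D\Pi_j(0)=O(1/c)$. So, as $c\to\infty$, $D\Theta(0)$ tends to the past block of $\Lambda^{-1}$, which is invertible. Fix $c$ large enough that $D\Theta(0)$ is invertible.

\textbf{Step 2. A collision.}
By the rank bound, $\Pi_k\circ\Theta$ is injective on some small sphere $\mathbb S$ in a $d_0$-dimensional affine subspace. By compactness, its values at antipodal points of $\mathbb S$ are a fixed positive distance apart. By (ii), for all large $\zeta$, the controls of $u^\mu$ at times $k,\dots,N$ differ at every pair of antipodal points.

Suppose that a continuous scheme or compensator with $d<d_0$ produces $u^\mu$ almost surely. The measurements have a positive density, and both control laws are continuous, so they agree on every record. The Borsuk--Ulam theorem states that a continuous map from a $(d_0-1)$-sphere to $\R^d$, $d<d_0$, takes equal values at some antipodal pair. Applied to $z_k$, it contradicts (i).

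\textbf{Step 3. Strict feasibility.}
By Theorem \ref{dual}, it remains to show that $u^\mu\ne u^{2\mu}$ for large $\zeta$. Otherwise the limits in Step 1 coincide, so the maps $\Pi_k$ for $\mu$ and $2\mu$ agree near $0$. Subtracting their stationarity conditions shows that, along these optimal trajectories,
\[
\nabla_{a_+}\big(c\tr a'\Lambda a+|a|^2\big)=0,\qquad\nabla_{a_+}\E U(S_a)=0 .
\]
The first equation makes the plan a function of $a_k$ alone, so its rank is at most $n$. This is impossible if $d_0>n$. If $d_0=n$, then $U$ is affine and the second equation gives $a_+=0$. The first then gives $(\Lambda a)_+=0$, so the plan is zero, which is again impossible.
\end{proof}

For $\alpha\in(0,1)$, recall that $\CVaR_\alpha(S)=\min_t\{t+\alpha^{-1}\E(S-t)_+\}$, and that the minimizers are the $(1-\alpha)$-quantiles of $S$ \citep{Rockafellar00}.

\begin{theorem}\label{cvar}
Replace the constraint of Problem (CLQ) by $\CVaR_\alpha(S)\le\epsilon$. For all $\alpha,p\in(0,1)$ and $k\ge1$, there is a strictly feasible instance with $n=2$, $C=I$ and $N=2k+1$ in which every continuous lossless scheme needs
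\[
\dim z_k\ge2(k+1)=\dim y_{0:k}.
\]
The same statement holds for compensators.
\end{theorem}

\begin{proof}
Use the plants \eqref{test} with $\sigma=1$, which is allowed because $\bar\theta$ can be taken arbitrarily small. Let $u_\zeta$ be the unique minimizer of the strongly convex functional $J+\alpha\CVaR_\alpha(S)$. Let $t_\zeta$ be a $(1-\alpha)$-quantile of the resulting $S$. Then $u_\zeta$ also minimizes $J+\E(S-t_\zeta)_+$, so it is the control $u^1$ for $U(s)=(s-t_\zeta)_+$.

The numbers $t_\zeta$ stay in a compact subset of $(0,\infty)$. They are bounded below because $S\ge|x_0|^2$. They are bounded above because $\alpha t_\zeta$ is at most the value of the functional at $u=0$. Pass to a sequence $\zeta\to\infty$ with $t_\zeta\to t$.

Lemmas \ref{limit} and \ref{shortfall} now allow Steps 1--3 of the last proof, with $d_0=2(k+1)$. In the compensator case, $c$ can be fixed in advance, since $1\le\Phi'\le2$ makes the estimate $D\Pi_j(0)=O(1/c)$ uniform in $t$. Steps 1 and 2 show that $u_\zeta$ needs dimension $d_0$. Step 3 and Theorem \ref{dual} give a control with a smaller value of $\E(S-t_\zeta)_+$, hence with a smaller CVaR. So the CVaR of $u_\zeta$ is a strictly feasible level, and $u_\zeta$ is the unique solution at that level.
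\end{proof}

\section{Recovery of Near-Optimal Solutions}

When $\nu=\infty$, we can still send the $\chi$-packet for $\chi(s)=s^j$. Up to constant factors, it consists of
\begin{equation}\label{jet}
\hat x_k,\qquad\Gamma_k'\Delta_k^ib,\qquad b'\Delta_k^ib,\qquad 0\le i<j .
\end{equation}
It is computed by differentiating \eqref{rec} at $\theta=0$. This filter does not depend on $U$, $\mu$ or $p$.

\begin{theorem}\label{approx}
Let $(A,C)$ be detectable. There is $r\in(0,1)$, depending only on $A$, $C$, $Q$ and the noise covariances, with the following property. Let $U$ satisfy Assumption \ref{a1} and be $L$-Lipschitz. For all $N$, $\mu\ge0$ and $j\ge1$, some scheme sending \eqref{jet}, of dimension $n+(n+1)j$, has
\[
\mathcal L_\mu(u)\le(1+\delta_j)^{N+1}\mathcal L_\mu(u^\mu),\qquad\delta_j=\frac{4\mu Lr^j}{\sqrt{1-r^2}} .
\]
If $B^R=0$, a compensator with state \eqref{jet} satisfies the same bound.
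\end{theorem}

\begin{proof}
\textbf{Step 1. The spectrum of $\Delta_k$.}
The precision matrix of $x^0_{0:k}$ given $y^0_{0:k}$ has the quadratic form
\[
x_0'\Sigma_{init}^{-1}x_0+\sum_{i<k}(x_{i+1}-Ax_i)'Q_w^{-1}(x_{i+1}-Ax_i)+\sum_{i\le k}x_i'C'Q_v^{-1}Cx_i .
\]
It is at most a constant times $\sum|x_i|^2$. It is also at least a positive constant times $\sum|x_i|^2$. To see this, choose $K$ with $A-KC$ stable and write $x_{i+1}=(A-KC)x_i+KCx_i+(x_{i+1}-Ax_i)$. Neither constant depends on $k$. Conditioning also on $x_k^0$ takes a principal submatrix, and $H$ has full row rank. So the eigenvalues $\tau_l$ of all the $\Delta_k$ lie in a fixed interval $[(1-r)\bar\tau,\bar\tau]$, with $0<r<1$.

\textbf{Step 2. Equal packets give nearly equal costs.}
Let $a,\tilde a$ have the same packet, and fix a continuation. Condition on everything except $\omega$, so that $x_k$ and $S^+$ are fixed. Let $t_l$ and $\tilde t_l$ be the squared coordinates of $b+\Gamma_kx_k$ and $\tilde b+\Gamma_kx_k$ in an eigenbasis of $\Delta_k$. By \eqref{jet},
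\begin{equation}\label{moments}
\sum_l(t_l-\tilde t_l)\tau_l^i=0,\qquad0\le i<j .
\end{equation}
The case $i=0$ shows that $\E S^-$ is the same for $a$ and $\tilde a$.

Interpolate linearly from $(\tilde t_l)$ to $(t_l)$. By \eqref{poisson}, the derivative of the conditional mean of $U(S)$ along this path is $\sum_l(t_l-\tilde t_l)f(\tau_l)$. Here $f(\tau)=\E\phi(2\tau\mathsf E)$, and $\phi(s)$ is the conditional mean of $U'(S+s)$, so $0\le\phi\le L$. The Laguerre polynomials $\mathsf L_i$ are orthonormal for the weight $e^{-x}$, and
\[
e^{-x}\sum_{i\ge0}\mathsf L_i(x)w^i=(1-w)^{-1}e^{-x/(1-w)},\qquad|w|<1 .
\]
Taking $w=1-\tau/\bar\tau\in[0,r]$ gives
\[
f(\tau)=\sum_{i\ge0}\phi_i\,(1-\tau/\bar\tau)^i,\qquad\phi_i=\int_0^\infty\phi(2\bar\tau x)\mathsf L_i(x)e^{-x}dx,\qquad\sum_i\phi_i^2\le L^2 .
\]
The terms with $i<j$ cancel by \eqref{moments}. The remainder is at most $Lr^j/\sqrt{1-r^2}$ by the Cauchy--Schwarz inequality. Also $\sum_l|t_l-\tilde t_l|\le2|b+\Gamma_kx_k|^2$, whose mean is at most $2\E S^-\le2V_k^*(a)$. Therefore
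\begin{equation}\label{close}
|\mathcal C_k(a,u)-\mathcal C_k(\tilde a,u)|\le\tfrac12\delta_jV_k^*(a)\qquad\text{for every continuation }u .
\end{equation}

\textbf{Step 3. The scheme.}
On receiving a packet, the remote controller selects, by a Borel rule, some $\tilde a\in\mathcal A_k$ with that packet and adopts the plan $\rho_k^*(\tilde a)$. Everything else is as in Lemma \ref{dp}. Using \eqref{close} twice gives
\[
V_k(m_k,\rho_k^*(\tilde a))\le(1+\delta_j)V_k^*(m_k).
\]
Let $\rho$ be the current plan. By \eqref{bellman}, the quantity $\E[\sum_{i<k}u_i'Ru_i+V_k(m_k,\rho)]$ is at most $(1+\delta_j)\mathcal L_\mu(u^\mu)$ at $k=0$. It grows by a factor of at most $1+\delta_j$ per step, and it equals $\mathcal L_\mu(u)$ at $k=N$. When $B^R=0$, apply $\ell_k(\tilde a,0)$ and argue in the same way with $W_k$.
\end{proof}

For a fixed plant and fixed $\mu L$, a factor $1+\delta$ is thus reached with $j=O(\log(N/\delta))$.

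\begin{remark}
The bound also controls the original problem. Let $u^\mu$ solve Problem (CLQ), with $\mu>0$ and value $J^*$, and put $\Delta=\mathcal L_\mu(u)-\mathcal L_\mu(u^\mu)$. Theorem \ref{dual} gives $|\sqrt{J(u)}-\sqrt{J^*}|\le\sqrt\Delta$. Hence
\[
J(u)\le(\sqrt{J^*}+\sqrt\Delta)^2,\qquad J_R(u)\le\epsilon+\mu^{-1}(\Delta+2\sqrt{\Delta J^*}).
\]
A strictly feasible CVaR constraint is covered as well, because its solution is some $u^\mu$ for $U(s)=(s-t)_+$ with $t$ the optimal threshold. Theorem \ref{approx} bounds the size of the packet. It does not assert that the control laws are continuous or cheap to compute.
\end{remark}

\section{Examples}

\textbf{Example 1.} Theorem \ref{main} gives the following worst-case dimensions.
\begin{center}
\begin{tabular}{llcc}
\hline
Constraint & $U(s)$ & $\nu$ & $d_P=d_C$\\
\hline
cumulative variance & $s$ & $0$ & $n$\\
second moment of $S$ & $s^2$ & $1$ & $2n+1$\\
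exponential & $e^{\theta s}-1$, $\theta>0$ & $1$ & $2n+1$\\
integer moment & $s^m$, $m\ge1$ & $m-1$ & $m(n+1)-1$\\
fractional moment & $s^{3/2}$ & $\infty$ & $\infty$\\
expected shortfall & $(s-t)_+$, $t>0$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}
An exponential constraint needs more than the $n$ states that suffice for an exponential objective. The objective $J$ uses the Kalman filter, the constraint uses a risk-sensitive filter, and one further number records their relative weight.

\textbf{Example 2.} This example shows why the estimate fails. Let $n=N=1$, $B^L=0$, $U(s)=s^2$ and $\mu>0$, and let all other matrices and covariances equal $1$. Suppose that packet $0$ is lost and packet $1$ arrives, so that $u_0^R=0$. Given $y_{0:1}$, the pair $(x_0,x_1)$ has mean and covariance
\[
\frac15\begin{bmatrix}2y_0+y_1\\y_0+3y_1\end{bmatrix},\qquad\frac15\begin{bmatrix}2&1\\1&3\end{bmatrix}.
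\]
The records $\pm(3,-1)$ both give $\hat x_1=0$. At $u_1^R=0$, the derivative of the conditional Lagrangian is
\[
4\mu\,\E[Sx_2\mid y_{0:1}]=4\mu\,\E[x_0^2x_2\mid y_{0:1}]=\pm\frac{8\mu}5 .
\]
The two optimal controls therefore have opposite signs. A positive error in $x_1$ suggests that $x_0$ was larger than estimated. For the record $(3,-1)$, this means that more cost has already been incurred, so the controller guards against positive errors. The estimate of $x_1$ does not carry this information.

\section{Conclusion}

For finite-horizon Gaussian plants with a convex constraint on the cumulative weighted squared state, we have found the worst-case size of a continuous optimal packet and of a continuous optimal compensator. Both equal $n+(n+1)\nu$. Within this class, the variance constraint of \citet{Jia23} is the only one for which the Kalman estimate always suffices. A CVaR constraint can forbid all exact compression of the measurement record, although for detectable plants a logarithmic number of filter coefficients gives near-optimal control.

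Our lower bounds use plants with very noisy sensors, and they concern exact optimality. We have not determined the minimal dimension for each individual plant, nor whether the rate in Theorem \ref{approx} is the best possible for linear and quadratic packets.

\end{document}
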